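# SUBQUADRATIC ERROR BOUNDS FOR RANKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2012) proves that an error-driven learner for Optimality Theory with calibrated constraint promotion makes at most $n^2(n-1)/2$ errors on $n$ constraints. The best bound known for any polynomial-time learner is Tesar and Smolensky's $n(n-1)/2$. This paper first shows that the true worst case of Magri's rule is $(1+o(1))n^3/3$. It then goes below the quadratic bound by applying calibrated promotion to short lists of constraints. For every $2\le b\le n$, a deterministic error-driven learner makes $O(n^2\log b/b)$ errors in time $b^{O(b)}n^{O(1)}$ per datum. In particular, $O(n^2(\log\log n)^2/\log n)$ errors suffice in polynomial time. This learner decides by voting. A deterministic learner that holds a single ranking cannot be subquadratic, but a randomized one is shown to be so in quasi-polynomial time.

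## 1. Introduction

1.1. **Error bounds for ranking algorithms.** In Optimality Theory (OT), a grammar is a ranking of $n$ constraints. An online learner meets winner/loser pairs one at a time, and it errs when it fails to prefer the winner. How many errors must it make on data that come from some ranking?

Tesar and Smolensky's (1998) *Error-Driven Constraint Demotion* (EDCD) makes at most $\binom n2$. Boersma's (1997) *Gradual Learning Algorithm* adds promotion, but may fail to converge (Pater 2008). Magri (2012) restores convergence with rule (1), which acts on numerical ranking values that start at zero. A loser-preferring constraint is *undominated* if its value is at least that of every winner-preferring constraint.

(1) After an error, subtract 1 from the values of the $\ell$ undominated loser-preferrers, and add $p=\ell/(w+1)$ to the values of the $w$ winner-preferrers.

The rule is *calibrated*: it adds less than it subtracts. Magri's main result, his Theorem 2, bounds its errors by $n^2(n-1)/2$. Smaller promotion amounts give bounds that approach $\binom n2$ from above. Magri (2016) extends the analysis to noisy data and stochastic evaluation.

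Riggle (2008, 2010) obtains fewer than $n\log_2n$ errors by letting all rankings consistent with past data vote. However, the required counting problem is #P-complete. He proposes to estimate the vote by sampling, for which I know of no worst-case polynomial time bound. As far as I know, no polynomial-time learner has been shown to make $o(n^2)$ errors.

1.2. **Summary of the main results.** Table (2) places the new bounds next to the earlier ones. They hold for every consistent stream, with no assumptions on the constraints.

(2)

| Learner | Hypothesis | Errors | Time per datum |
|---|---|---|---|
| Rule (1), Magri | ranking vector | $n^2(n-1)/2$ | polynomial |
| EDCD | ranking vector | $n(n-1)/2$ | polynomial |
| Riggle | vote | $n\log_2 n$ | exponential |
| **Rule (1), Theorem 1** | ranking vector | $(1+o(1))n^3/3$, sharp | polynomial |
| **Theorem 2** | random ranking | $O(n^2\log^2n/b)$ expected | $n^{O(b)}$ expected |
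| **Theorem 3** | vote | $O(n^2\log b/b)$ | $b^{O(b)}n^{O(1)}$ |
| **Theorem 3**, special case | vote | $O(n^2(\log\log n)^2/\log n)$ | polynomial |

The main result is Theorem 3. The idea is as follows. EDCD may spend about $n$ errors on a stratum that ends up with a single constraint, and so it may pay for $n$ strata. I resolve conflicts inside a stratum by a vote, so that $O(n\log b)$ errors buy a stratum that keeps $b/2$ constraints. The learner is allowed to demote some of the best $b$ constraints of a stratum. It only has to keep half of them.

1.3. **Implications for decision lists.** Learning a ranking includes learning a decision list (Rivest 1987). For lists over $d$ Boolean variables, the classical efficient mistake bound is $O(d^2)$ (Helmbold et al. 1990), which Balcan et al. (2012, §6) record as the best known. The trade-offs of Klivans and Servedio (2006) and Servedio et al. (2012) are aimed at short lists and do not improve it for lists of full length. Theorem 3 does, as Subsection 5.7 explains.

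1.4. **Sources of the techniques.** Demotion through strata comes from Helmbold et al. (1990) and Tesar and Smolensky (1998). Multiplicative updates for voters that may abstain come from Blum (1997) and Freund et al. (1997), after Littlestone (1988). Klivans and Servedio (2006) cut a list into blocks to trade time for errors. Naming variables as they appear in errors is familiar from Blum et al. (1995). The doubling step of Section 4 resembles online set cover (Alon et al. 2009), and the weights on connected sets in Section 5 resemble polymer models (Kotecký and Preiss 1986). The only nonstandard result used without proof is Magri's invariant (3).

## 2. Learners and their errors

2.1. **Data and verdicts.** Following Prince (2002), a datum is an *elementary ranking condition* (ERC). I write it as a nonzero vector $\mathbf a\in\{+1,-1,0\}^n$, with $+1$ for winner-preferrers and $-1$ for loser-preferrers. A constraint is *active* if its entry is nonzero. An ERC *meets* a set of constraints if one of them is active.

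The *verdict* of a list of constraints on $\mathbf a$ is the entry of its first active member, or 0 if it has none. A *ranking* lists all the constraints, highest first. Throughout, the stream of data is *consistent*: some *target* ranking gives verdict $+1$ on each datum.

2.2. **Hypotheses.** A *hypothesis* is a map $g$ from ERCs to verdicts with $g(-\mathbf a)=-g(\mathbf a)$. Exchanging winner and loser negates the ERC, so this condition makes $g$ compare the two candidates without knowing which one won. The learner *errs* on a datum $\mathbf a$ if $g(\mathbf a)\neq+1$. It is *error-driven* if its state changes only after errors.

Magri's learners are a special case. A *ranking vector* $\boldsymbol\theta\in\mathbb R^n$ gives as its verdict the sign of $\max_{a_k=+1}\theta_k-\max_{a_k=-1}\theta_k$, where $\max\emptyset=-\infty$.

2.3. **The limit of a single ranking vector.** A routine adversary argument shows what has to change before EDCD can be beaten. Let $X$ be the set of constraints not yet placed in the target, initially all of them. Present the ERC with $-1$ on a member of $X$ of largest current value, $+1$ on the rest of $X$, and 0 elsewhere. The learner errs. After $|X|-1$ such steps, some member of $X$ has had entry $+1$ in all of them. Place it next in the target and repeat.

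FACT 1. *A deterministic learner whose hypotheses are ranking vectors can be forced to make $\binom n2$ errors, whatever its memory and running time.* ■

## 3. The exact cost of Magri's rule

3.1. **Slack.** Magri (2012, §6.2, generalized Fact 2) proves the following invariant for rule (1).

(3) If the target is $C_1\gg\dots\gg C_n$, then $\theta_k\ge-(k-1)$ at all times.

Hence the $k$th largest value is always at least $-(k-1)$, which I call the *floor* of position $k$.

Consider a run with $T$ errors, and let $\ell_t,w_t,p_t$ be the quantities in (1) at the $t$th update. Let $u_t=\binom n2+\sum_k\theta_k$ be the total excess of the values over their floors just before that update. Since $\ell_t-w_tp_t=p_t$, we have $u_{t+1}=u_t-p_t\geq0$, and so $\sum_tp_t\le n^2/2$.

3.2. **Updates with many winner-preferrers.** Let $\tau_t$ be the largest value of a winner-preferrer before update $t$. Let $G_t$ be the sum of $\tau_t-\theta_k$ over the winner-preferrers.

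Imagine raising all of them to $\tau_t$. The floors still hold, and the total excess becomes $u_t+G_t$. There are now $w_t$ equal values in consecutive positions, which exceed their floors by at least $0,1,\dots,w_t-1$. Thus $\binom{w_t}2\le u_t+G_t$, which gives (4).

(4) $\quad w_t+1\le2+\sqrt{2u_t}+\sqrt{2G_t}$

To control $G_t$, track $Q=\sum_k\theta_k^2$, as in the analysis of the Perceptron. The demoted constraints have values at least $\tau_t$. Dropping the subscript, an update therefore changes $Q$ by at most

$$\ell-2\ell\tau+2p(w\tau-G)+wp^2=\ell+wp^2-2p\tau-2pG\le4np-2pG.$$

The last step uses $\ell=(w+1)p\le np$, $wp\le n$ and $-\tau\le n$. As $Q$ starts at zero and stays nonnegative, summation gives (5).

(5) $\quad\sum_tp_tG_t\le2n\sum_tp_t\le n^3$

3.3. **Number of errors.** Since $\ell_t\ge1$, inequality (4) yields

$$T\le\sum_tp_t(w_t+1)\le n^2+\sum_tp_t\sqrt{2u_t}+\sum_tp_t\sqrt{2G_t}.$$

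By Cauchy–Schwarz and (5), the last sum is at most $\sqrt{(n^2/2)(2n^3)}=n^{5/2}$. Since $p_t=u_t-u_{t+1}\le n/2$, the other sum is at most

$$\int_0^{n^2/2}\sqrt{2u}\,du+\frac n2\sum_t\left(\sqrt{2u_t}-\sqrt{2u_{t+1}}\right)\le\frac{n^3}3+\frac{n^2}2.$$

This proves the first half of the following theorem. Appendix A.1 proves the second.

THEOREM 1. *Starting from null values, rule (1) makes at most $\frac13n^3+n^{5/2}+\frac32n^2$ errors on any consistent stream. On some consistent streams it makes at least $\frac13n^3-O(n^{8/3})$.* ■

## 4. Strata that keep many constraints

By Theorem 1 and Fact 1, a subquadratic bound needs a different kind of learner. Subsection 4.1 sets up the accounting shared by the two remaining theorems. Subsections 4.2 and 4.3 give its simplest application.

4.1. **Leaders.** Fix an integer $b$ with $2\le b\le n$. Every constraint belongs to one of the *strata* $0,1,2,\dots$, initially to stratum 0. *Demotion* moves it from stratum $j$ to stratum $j+1$, and it never moves back. The *level* of an ERC is the least $j$ such that it meets stratum $j$.

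For the analysis, stop a run after any finite number of steps. Let $U_j$ be the set of constraints that have ever been in stratum $j$. The *leaders* $B_j$ are the $\min(b,|U_j|)$ members of $U_j$ that the target ranks highest. The *leader list* orders them as the target does. The learner knows neither set. Two properties follow.

(6) a. If a datum has level at least $j$ and meets $B_j$, the leader list gives it verdict $+1$.

  b. $|U_j|\le(n/b)|B_j|$.

For (6a), all active constraints lie in $U_j$, so the highest of them in the target is a leader. For (6b), either $|B_j|=b$ or $B_j=U_j$.

If at most half of the leaders leave stratum $j$, then $|B_j|\le2(|U_j|-|U_{j+1}|)$. Summing over $j$ and using (6b) gives the next fact.

FACT 2. *Suppose that each stratum demotes at most half of its leaders. Then at most $n$ strata are ever used, $\sum_j|B_j|\le2n$, and $\sum_j|U_j|\le2n^2/b$.* ■

4.2. **A learner that draws rankings.** Put $\rho=b/(8n)$ and $D=\lceil8\ln(2n)\rceil$. Each stratum has its own weight for every nonempty list of at most $b$ distinct constraints. A list of length $s$ starts with weight $(2n)^{-s}$, so the total starts below 1. Let $\mu_j$ be the probability distribution proportional to the weights of stratum $j$. The learner repeats the steps in (7).

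(7) a. While some member $C$ of some stratum $j$ has probability less than $\rho$ of occurring in a list drawn from $\mu_j$, *promote* $C$: double the weight, in stratum $j$, of every list containing it. After its $D$th promotion in that stratum, demote $C$.

  b. For $j=0,1,\dots$, draw lists independently from $\mu_j$ until every member of stratum $j$ has occurred in one of them. Concatenate all the lists drawn and delete repetitions. This is the current ranking.

  c. Receive a datum. In every stratum whose index is at most its level, set to zero the weights of the lists with verdict $-1$.

The ranking is chosen before the datum is seen, and errors are counted exactly as Magri counts them. Step (7c) is performed even when there is no error, so the weights do not depend on the random draws.

4.3. **Number of errors.** Fix a stratum with $U_j\neq\emptyset$. Let $\varepsilon_{j,t}$ be the fraction of its weight removed by the $t$th datum. By (6a), its leader list is never removed, so $\mu_j$ is always defined.

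There are at most $D|U_j|$ promotions, each multiplying the total weight by less than $1+\rho$. By (6b), the total weight is thus at most $\exp(D|B_j|/8-\sum_t\varepsilon_{j,t})$. If $x$ leaders have been demoted, the leader list alone weighs at least $(2n)^{-|B_j|}2^{Dx}\ge\exp(-D|B_j|/8)\,2^{Dx}$. Comparing the two gives (8).

(8) $\quad Dx\ln2+\sum_t\varepsilon_{j,t}\le D|B_j|/4$

Hence $x<|B_j|/2$, and Fact 2 applies. In particular, at most $Dn^2$ promotions ever occur, so (7a) terminates. Also $\sum_{j,t}\varepsilon_{j,t}\le Dn/2$.

In (7b), a stratum needs more than $s$ draws with probability at most $ne^{-\rho s}$. Its expected number of draws is therefore at most $N=1+(1+\ln n)/\rho$. If the ranking errs on datum $t$, the first drawn list that the datum meets has verdict $-1$. That list comes from a stratum whose index is at most the level of the datum. By Wald's identity, the expected number of lists with verdict $-1$ drawn from those strata is at most $N\sum_j\varepsilon_{j,t}$. The expected number of errors is thus at most $NDn/2$.

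THEOREM 2. *On any fixed consistent stream, the ranking algorithm (7) makes $O(n^2\log^2n/b)$ errors in expectation, in expected time $n^{O(b)}$ per datum.* ■

With $b$ of order $\log^{c+2}n$, this gives $O(n^2/\log^cn)$ errors in quasi-polynomial time, for any constant $c>0$.

## 5. A subquadratic learner in polynomial time

Algorithm (7) is slow because it weighs about $n^b$ lists. This Section keeps only lists that are connected through past errors. There are few of those, provided the graph of past errors has small degree. Auxiliary learners called *monitors* handle the ERCs that would spoil this.

5.1. **Parameters and monitors.** Let $K$ be the least power of 16 that is at least $(64b)^2$, and put $K_i=K^{2^i}$ for $i\ge0$. Let $R$ be the least integer with $(3/2)^R\ge96b^2K^3$. Thus $K=O(b^2)$ and $R=O(\log b)$. Appendix A.2 proves the following fact.

FACT 3. *For each $i\geq 0$ there is a deterministic error-driven learner, the $i$-monitor, for ERCs with at most $K_i^4$ active constraints. It makes fewer than $K_i$ errors whenever some list of at most $b$ constraints gives verdict $+1$ on all its data. On any data, up to its $K_i$th error, it takes time $2^{O(b)}(nK_i)^{O(1)}$ per ERC.* ■

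5.2. **Calibrated promotion of fragments.** A *record* is a finite sequence of ERCs. Two constraints are *linked* if both are active in some ERC of the record. A *fragment* is a nonempty set $P$ of constraints, with distinct labels from $\{1,\dots,b\}$, that satisfies two conditions:

- $P$ is connected by links among its own members.
- Listed by increasing label, $P$ gives verdict $+1$ on every recorded ERC that meets it.

Different labellings count as different fragments. Let $m(P)$ be the number of recorded ERCs that meet $P$, counted with repetition. The weight of a fragment is given by (9).

(9) $\quad\operatorname{wt}(P)=(3/2)^{m(P)-R|P|}$

Appending an ERC $\mathbf a$ to the record promotes the fragments that were right, removes those that were wrong, and joins some fragments into larger ones. Fragments that $\mathbf a$ does not meet are unaffected, since every new link joins two active constraints. Let $\omega$ and $\omega'$ be the total weight of the fragments that $\mathbf a$ meets, before and after it is appended.

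Take a fragment $P$ counted in $\omega'$. Let $P_1,\dots,P_c$ be its components under the old links, with the labels they inherit. The ERC $\mathbf a$ meets each of them, because it meets $P$ and $P$ is now connected. An old ERC meets at most one component, and then gets the same verdict from that component as from $P$. Hence each component was a fragment, and the new weight of $P$ is $3/2$ times the product of their old weights. The set of labelled components determines $P$. If $c=1$, then $P$ was already a fragment, with verdict $+1$ on $\mathbf a$.

Suppose that $\omega\le1/12$ and that the fragments with verdict $+1$ weighed at most $\omega/2$. Sets of $c\geq2$ components contribute products that sum to at most $\omega^c/c!$. Therefore

$$\omega'\le\frac32\Big(\frac\omega2+\sum_{c\ge2}\frac{\omega^c}{c!}\Big)\le\frac32\Big(\frac\omega2+\omega^2\Big)\le\frac78\,\omega.$$

This is the analogue of Magri's calibration: promotion and joining together add less weight than is removed.

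FACT 4. *If $\omega\le1/12$ and the fragments with verdict $+1$ on $\mathbf a$ weigh at most $\omega/2$, then $\omega'\le7\omega/8$.* ■

5.3. **The algorithm.** Each stratum has a *judge*. An ERC of level $j$ goes to the judge of stratum $j$ alone, whose verdict is that of the learner. Every judge has its own:

- record and set of *discarded* constraints, both initially empty;
- count of *charges* for each constraint, initially zero;
- $i$-monitor for each constraint and each $i$, created at first use.

The *load* of a constraint is the total weight of the judge's fragments that contain it. The constraint is *overloaded* if its load exceeds $1/(12K^2)$.

The judge first *trims* the ERC by setting the entries of discarded constraints to zero. Let $s$ be the number of constraints that remain active. It then applies (10) to the trimmed ERC.

(10) a. If $s>K^2$, take the $i$ with $K_i^2<s\le K_i^4$. Return the sign of the sum of the verdicts of the $i$-monitors of the $s$ active constraints. After an error, train on this ERC those of the $s$ monitors whose verdict was not $+1$.

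  b. If $s\le K^2$ and some active constraint is overloaded, take the one of least index and return the verdict of its 0-monitor. After an error, train that monitor on this ERC.

  c. Otherwise, return the sign of the weighted sum of the verdicts of the fragments. After an error, append the ERC to the record, and charge the active member of stratum $j$ of least index.

A monitor's errors are counted only when it is trained. After an error, the judge also performs (11).

(11) a. Discard every constraint that has, for some $i$, an $i$-monitor with $K_i$ errors, and every constraint that is active in $bR$ recorded ERCs.

  b. Demote every member of stratum $j$ that is discarded or has $2R$ charges.

A constraint demoted because of its charges is not thereby discarded, so it still takes part in this judge's fragments.

A constraint can be discarded only after it has reached stratum $j$, and by (11b) it cannot then remain there. So every trimmed ERC still has an active member of stratum $j$, as (10c) requires. Negating an ERC changes neither its level nor the case of (10) that applies, and it negates the verdict. We thus have a deterministic error-driven learner in the sense of Subsection 2.2.

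5.4. **The crucial invariant.** Fix a finite run and a stratum that is used, and write $U,B$ for $U_j,B_j$.

At an error of type (10c), at most $K^2$ constraints are active and none is overloaded, so $\omega\le1/12$. The vote was not positive, so Fact 4 applies. Initially the fragments are the labelled singletons, each of weight $\lambda=(2/3)^R<1$. A fragment created or changed by an update weighs at most $\omega'<1$. Every fragment therefore always weighs less than 1, which by (9) means (12).

(12) $\quad m(P)<R|P|$

I claim that no leader is ever discarded. Suppose that none has been discarded before a given error. Then all trimmed ERCs up to and including this one have their original entries on $B$, so (6a) holds for them.

A monitor of a leader is trained only on ERCs in which that leader is active. The leader list gives all of these verdict $+1$. By Fact 3, the monitor has not reached its limit in (11a).

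Next, split $B$ into its components under the current links, and label each leader by its position in the leader list. A recorded ERC that meets a component meets no other. By (6a), each component is thus a fragment. Summing (12) over the components gives (13).

(13) Fewer than $R|B|$ recorded ERCs meet $B$.

As $R|B|\le bR$, no leader is discarded at this error either, which proves the claim.

A leader can therefore be demoted only by collecting $2R$ charges. Each charge to a leader comes with its own recorded ERC that meets $B$. By (13), fewer than $|B|/2$ leaders collect that many.

FACT 5. *Each judge demotes at most half of its leaders.* ■

5.5. **Number of errors.** Every constraint active in a datum sent to this judge lies in $U$. I count the three types of error in turn.

*Type (10a).* If the sum of the verdicts is not positive, at least $s/2>K_i^2/2$ monitors are trained. By (11a), the $i$-monitors of the members of $U$ are trained at most $K_i|U|$ times in all. So there are at most $\sum_i2|U|/K_i\le|U|$ such errors.

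*Type (10b).* The fragments contained in $U$ initially weigh $Z=b\lambda|U|$ in total. All links lie inside $U$, and so do all fragments affected by an update of the record. By Fact 4, each such update lowers their total weight by at least $\omega/8$. Over the whole run, therefore, $\sum\omega\le8Z$ and $\sum\omega'\le7Z$.

A fragment has at most $b$ members, so the increases in load caused by one update sum to at most $b\omega'$. The peak loads of the members of $U$ thus sum to at most $Z+7bZ\le8b^2\lambda|U|$. By the choice of $R$, the number of members of $U$ that are ever overloaded is at most

$$12K^2\cdot8b^2\lambda|U|\le|U|/K.$$

Each error of this type trains the 0-monitor of one of these constraints, and each such monitor is trained at most $K$ times. So there are at most $|U|$ such errors.

*Type (10c).* Each error charges a member of $U$, and none is charged more than $2R$ times. So there are at most $2R|U|$ such errors.

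The judge thus errs at most $2(R+1)|U|$ times. By Facts 2 and 5, the learner errs at most $4(R+1)n^2/b$ times in any finite run, and hence in any run.

5.6. **Running time.** A recorded ERC has at most $K^2$ active constraints, and a constraint is active in at most $bR$ recorded ERCs. So each constraint has at most $\Delta=bRK^2=b^{O(1)}$ links.

By traversing a spanning tree, any connected set of at most $b$ constraints can be obtained as the set visited by a walk of fewer than $2b$ steps. All fragments can therefore be found by testing at most $n\Delta^{2b}b^b$ labelled sets against a record of at most $2Rn$ ERCs. By (9) and (12), their weights are rationals with $O(bR)$ bits. A verdict consults at most $n$ monitors, each with $K_i\le\max(K,n)$ and fewer than $K_i$ errors so far, and Fact 3 bounds their cost. This completes the proof of the main theorem.

THEOREM 3. *For every integer $b$ with $2\le b\le n$, the deterministic error-driven learner (10)–(11) makes at most*

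$$\frac{4(R+1)n^2}{b}=O\!\left(\frac{n^2\log b}{b}\right)$$

*errors on any consistent stream, in time $b^{O(b)}n^{O(1)}$ per datum. For $b$ of order $\log n/\log\log n$, it runs in polynomial time and makes*

$$O\!\left(\frac{n^2(\log\log n)^2}{\log n}\right)$$

*errors.* ■

For constant $b$, the bound has the order of EDCD's. For $b=n$, it has the order of Riggle's. In between, $O(n^{2-\epsilon}\log n)$ errors suffice in time $2^{O(n^\epsilon\log n)}$, for any fixed $0<\epsilon<1$.

5.7. **Two consequences.** First, the bound covers production from an explicit list of candidates with distinct violation profiles. The learner outputs the candidate that its hypothesis prefers to all others, if there is one, and any candidate otherwise. If the output is wrong, the hypothesis fails to prefer the true winner to some rival. That pair is an error on which the learner can update.

Second, consider decision lists over $d$ Boolean variables. Introduce a constraint for each rule "if $z$ then $y$", where $z$ is a literal or the constant *true* and $y=\pm1$. Encode an example as the vector $\mathbf x$ whose entry is $y$ when $z$ holds, and 0 otherwise. A decision list, with the unused rules appended, is then a ranking of $4d+2$ constraints whose verdict on $\mathbf x$ is the label. Predict $g(\mathbf x)$, guessing when it is 0, and then give the learner $\mathbf x$ multiplied by the true label. Every wrong prediction is an error of the learner.

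COROLLARY. *Decision lists over $d$ Boolean variables can be learned online in deterministic polynomial time with $O(d^2(\log\log d)^2/\log d)$ mistakes.* ■

## 6. Conclusion

Magri's rule has worst case $(1+o(1))n^3/3$, and no deterministic rule for a single ranking vector improves on $\binom n2$. Polynomial-time error-driven learning is nevertheless possible with $o(n^2)$ errors, once calibrated promotion is applied to fragments of rankings.

The gain has a price. The learner of Theorem 3 stores past errors, and the hypothesis to which it converges need not be a ranking. The learner of Theorem 2 holds rankings, but is slower and also learns from data it gets right. The constants are large, so these are asymptotic results and are not offered as models of child acquisition. I leave open whether $O(n^{2-\epsilon})$ errors are attainable in polynomial time.

## Appendix

A.1. **The lower bound in Theorem 1.** Let $q=\lfloor n^{1/3}\rfloor$ and $f=(q+1)^2$. The stream consists of phases. A phase starts with the lowest $m+f$ constraints of the target tied at some value $h$, where $m\ge f$. In target order, divide them into $q(q+1)$ *carriers*, $q$ *anchors* $A_1,\dots,A_q$, one *relay* $H$, and $m$ *bulk* constraints. Unmentioned ERC entries are 0.

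First lower the anchors. For $i=1,\dots,q(q+1)$, present the ERC with $+1$ on the $i$th carrier, and $-1$ on all later carriers and on the anchors $A_s$ with $(s+1)q\ge i$. It is consistent with the target. Its active constraints are tied at $h-i+1$, so all its loser-preferrers drop by 1. In the end $A_s$ has value $h-(s+1)q$.

Next perform $q^2m$ rounds of the form (14), using $A_1$ for the first $qm$ rounds, $A_2$ for the next $qm$, and so on.

(14) a. Present $-1$ on $H$, and $+1$ on the current anchor and the whole bulk.

  b. For each bulk constraint in turn, present $-1$ on it, and $+1$ on $H$ and the rest of the bulk.

These ERCs are consistent, since the anchors outrank $H$ and $H$ outranks the bulk. I show by induction that each causes an error.

The promotion amount is $1/(m+2)$ in (14a) and $1/(m+1)$ in (14b). After $t$ rounds of errors, the bulk is therefore tied, and

$$\theta_H=h-\frac t{m+1},\qquad\theta_H-\theta_{\rm bulk}=\frac t{(m+1)(m+2)}\in[0,1].$$

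If the next round uses $A_s$, then $t<sqm$, so $\theta_H\ge h-sq$. The anchor has been promoted fewer than $qm$ times, so its value is at most $h-sq$. Thus (14a) is an error, and it leaves $H$ below the bulk. During (14b), the bulk constraints not yet demoted remain tied. The relay and those already demoted receive the same promotions as they do, and so stay below them. Every step of (14b) is thus an error too.

The phase causes at least $q^2m^2$ errors and leaves the bulk tied for the next phase. Run phases with $m=n-f,n-2f,\dots$ while $m\ge f$. Since $fm^2\ge\int_{m-f}^mx^2dx$, the total for large $n$ is at least

$$\frac{q^2}f\int_f^{n-f}x^2\,dx=\frac{n^3}3-O(n^{8/3}).\qquad\square$$

A.2. **Construction of the monitors.** To prove Fact 3, write $M=K_i=2^\kappa$. Then $\kappa$ is a multiple of 4, $\kappa\ge16$, and $\sqrt M\ge64b$. Put $r=\lceil4b/\kappa\rceil$ and $\Lambda=5r\kappa$. It follows that $\Lambda\le20b+5\kappa\le\sqrt M$.

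The monitor has $M^5$ *slots*. Given an ERC, it assigns the first free slots, in order of index, to the active constraints that have none. It keeps these assignments only if it errs. An unassigned slot counts as inactive. Since each ERC has at most $M^4$ active constraints, the slots suffice through the $M$th error.

An *expert* is a sequence of $r$ slots, repetitions allowed, read as a list. There are $2^\Lambda\le2^{20b}M^5$ experts, each of initial weight 1. The monitor returns the sign of the weighted sum of their verdicts. After an error, it multiplies the weights of experts with verdict $+1$ by $3/2$, and of those with verdict $-1$ by $1/2$. The weights have $O(M)$ bits, which gives the time bound.

At an error, the experts with verdict $+1$ weigh no more than those with verdict $-1$, so the total weight never grows. If an expert has given verdict $+1$ at $x$ errors and $-1$ at $y$ errors, then $(3/2)^x2^{-y}\le2^\Lambda$. Hence (15) holds.

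(15) $\quad x\le2y+2\Lambda$

Now suppose that a list of at most $b$ constraints gives verdict $+1$ on all the data, and that the monitor nevertheless makes $M$ errors. Stop at the $M$th. Delete from the list the constraints without a slot, which were inactive at every error. Cut the rest into at most $\kappa/4$ consecutive blocks of length at most $r$. Each block, padded by repeating its last member, is an expert.

Let $e_v$ count the errors whose ERC meets one of the first $v$ blocks, with $e_0=0$. The expert for block $v$ gives verdict $+1$ whenever the ERC meets that block and no earlier one. It thus has $x\ge e_v-e_{v-1}$ and $y\le e_{v-1}$. By (15), $e_v\le3e_{v-1}+2\Lambda$, so $e_v\le(3^v-1)\Lambda$. Each of the $M$ ERCs meets some block. Therefore

$$M<3^{\kappa/4}\Lambda\le4^{\kappa/4}\sqrt M=M,$$

a contradiction. □
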